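# Dimension-Free Safe Approximations for Robust Prescriptive Analytics

Claude

*Autonomous unpublished manuscript*

Optimizing an affine response policy under Wasserstein ambiguity leads to robust constraints that are bilinear in the side information and the outcomes. Chen et al. (2025) give a tractable safe approximation of these constraints, but its conservatism is unbounded even with one covariate and one outcome. We construct a semidefinite safe approximation that contains theirs and whose conservatism does not grow with the dimension. Under the Euclidean norm, and for samples inside their supports, it accepts every constraint that remains valid when the supports are enlarged by a factor of 4. Neither the fragility nor the target needs to be relaxed. We extend the guarantee to samples outside the supports and to other norms, and we prove complexity lower bounds. The best achievable factor is constant for the $\ell_2$ norm, exponential in $p$ for the $\ell_p$ norm, and nearly linear in the dimension for the $\ell_1$ norm. For the $\ell_\infty$ norm, it is of order $1/\varepsilon$ when the fragility may increase by a factor of $1+\varepsilon$.

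*Key words*: robust optimization, robust satisficing, side information, bilinear uncertainty, semidefinite programming

## 1. Introduction

A response policy maps side information directly to decisions. To protect such a policy against overfitting, one can optimize it over a Wasserstein ball (Esfahani and Kuhn 2018) or minimize its fragility relative to a cost target (Long et al. 2023). Chen et al. (2025) develop the second approach for tree-based affine policies in linear optimization with recourse. Because the policy is affine in the side information and the constraint matrix is affine in the outcomes, their robust constraints contain products of two uncertain vectors. Their main theorem replaces each such constraint by a tractable sufficient condition, which is exact when the products vanish. It does not bound the loss when they are present.

Related approximations for bilinear uncertainty use repeated dualization with affine rules (Zhen et al. 2022) or copositive programming (Xu and Hanasusanto 2018). Worst-case guarantees are available for special uncertainty sets. El Housni et al. (2021) treat packing polytopes, and Burer and Anstreicher (2026) solve the case of one ellipsoid per uncertain vector exactly.

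The work closest to ours concerns semidefinite relaxation. The approximate S-lemma of Ben-Tal et al. (2002) handles intersections of concentric ellipsoids, at the cost of an enlargement that grows logarithmically with the problem size. Nesterov (1998) and Juditsky et al. (2021) obtain constant relative error for homogeneous forms over sets with diagonal quadratic descriptions. These constant bounds do not directly settle our problem. Its linear terms can almost cancel the transportation penalty, so even a small relative error in them can destroy feasibility.

### Summary of contributions

(i) We give an explicit conic safe approximation that contains the one of Chen et al. (2025). For the Euclidean norm, its tightness factor is 4 when the sample lies in both supports, 7 when it lies in one of them, and $O(\sqrt{\log n})$ in general.

(ii) We obtain dimension-free factors for every $\ell_p$ norm with $2\le p<\infty$. If the fragility may increase by a factor of $1+\varepsilon$, the factor is $12/\varepsilon$ for all $p\in[2,\infty]$ and all sample positions.

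(iii) We transfer these guarantees to the optimal value of the robust satisficing model.

(iv) We prove the following lower bounds, under the complexity assumptions stated in Theorem 3.

| Norm | Sample position | Our factor | Lower bound |
|---|---|---|---|
| $\ell_2$ | in both supports / in one | $4$ / $7$ | $\sqrt{\pi/2}$ |
| $\ell_2$ | arbitrary | $O(\sqrt{\log n})$ | $(\log n)^{\Omega(1)}$ |
| $\ell_p$, $2<p<\infty$ | in both supports | $p^2\,1.7^p$ | $e^{\Omega(p)}$ |
| $\ell_\infty$, fragility times $1+\varepsilon$ | arbitrary | $12/\varepsilon$ | $\Omega(1/\varepsilon)$ |
| $\ell_1$ | in both supports | $2n$ | $n^{1-o(1)}$ |

Our tools are the standard semidefinite relaxation and Grothendieck's inequality. The new steps are a discretization of the transportation distance that loses nothing in the penalty, and a rescaling that turns the rounding loss into an enlargement of the supports alone. We do not determine the best constant for $\ell_2$ or the best factor for $1<p<2$.

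**Notation.** We write $n=n_u+n_v$. Absolute values, squares and square roots of vectors are taken componentwise. The symbol $\operatorname{avg}$ denotes the average over the two signs in $\pm$, with the same sign used throughout an expression. A norm is *absolute* if $\|\xi\|=\||\xi|\|$; such a norm is nondecreasing in $|\xi|$. It is *2-convex* if, in addition, $\mathcal D=\{z\ge0:\|\sqrt z\|\le1\}$ is convex. This holds for $\ell_p$ with $p\in[2,\infty]$. We fix $K=1.783$ and $\rho=1.05$.

## 2. Robust constraints with bilinear uncertainty

Given samples $(\hat u_s,\hat v_s)$, $s\in[S]$, and a tree whose leaves $\ell\in[L]$ have box supports $\mathcal U_\ell\times\mathcal V_\ell$, Chen et al. (2025) study the model

$$
\begin{aligned}
\min\ &\kappa\\
\text{s.t. }&\tfrac1S\textstyle\sum_s t_s\le\tau,\quad x\in\mathcal X,\quad\kappa\ge0,\\
&d^\top y_{\ell s}(u,v,\sigma,\nu)\le t_s+\kappa(\sigma+\nu),\\
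&F(v)x_\ell(u)+By_{\ell s}(u,v,\sigma,\nu)\ge f(v).
\end{aligned}\tag{1}
$$

The last two lines must hold for all $\ell,s$, all $(u,v)\in\mathcal U_\ell\times\mathcal V_\ell$, and all $\sigma\ge\|u-\hat u_s\|$ and $\nu\ge\|v-\hat v_s\|$. The maps $F$, $f$ and $x_\ell$ are affine. Each recourse map $y_{\ell s}$ is affine plus a bilinear term in $(u,v)$.

We fix $\ell$ and $s$ and drop these indices. The box $\mathcal U$ has center $c$ and half-widths $w>0$, and $\mathcal U^\vartheta=\{u:|u-c|\le\vartheta w\}$ is its enlargement by $\vartheta\ge1$. Primes denote the corresponding objects for $\mathcal V$. For $q=(q_1,q_2,Q_3,q_4,q_5,q_6)$, let

$$
\varphi(u,v)=q_1^\top u+q_2^\top v+v^\top Q_3u,\qquad
G(u,v)=\varphi(u,v)-q_4\|u-\hat u\|-q_5\|v-\hat v\|-q_6,
$$

and define the convex cone

$$
\mathcal C(\vartheta)=\{q:\ q_4,q_5\ge0,\ \ G\le0\text{ on }\mathcal U^\vartheta\times\mathcal V^\vartheta\}.
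$$

Each robust constraint of (1) reads $q\in\mathcal C(1)$, with $q$ affine in the decision variables. Chen et al. (2025, Theorem 2) construct a tractable set $\mathcal Q$ with two properties:

(a) $\mathcal Q\subseteq\mathcal C(1)$, and $\mathcal Q$ contains every $q\in\mathcal C(1)$ with $Q_3=0$.

(b) If $\varphi(\hat u,\hat v)\le q_6$, then $q\in\mathcal Q$ for some choice of $q_4,q_5$.

### Measuring conservatism

We use the tightness factor of Ben-Tal et al. (2009), applied to the supports only. Let $q^\varepsilon$ denote $q$ with $q_4$ and $q_5$ multiplied by $1+\varepsilon$.

**Definition 1.** A set $\mathcal A$ is *safe* if $\mathcal A\subseteq\mathcal C(1)$. It is *$(\vartheta,\varepsilon)$-tight* if $q\in\mathcal C(\vartheta)$ implies $q^\varepsilon\in\mathcal A$. It is *$\vartheta$-tight* if this holds with $\varepsilon=0$.

**Example 1 (The set $\mathcal Q$ has no uniform factor).** Let $\mathcal U=[-M,M]$, $\mathcal V=[-1,1]$, $\hat u=\hat v=0$ and $q=(0,0,1,\kappa,\kappa,0)$. Since $uv\le\vartheta|u|$ when $|v|\le\vartheta$, we have $q\in\mathcal C(\vartheta)$ for $\kappa=\vartheta$.

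By system (29) of Chen et al. (2025), $q\in\mathcal Q$ requires affine functions $a_1,a_2\ge0$ on $\mathcal U$ such that $a_1(0)+a_2(0)\le0$ and $|u-a_1(u)+a_2(u)|\le\kappa$ on $\mathcal U$. Both functions must vanish, so $\kappa\ge M$. As $M$ is arbitrary, no pair $(\vartheta,\varepsilon)$ works for all instances. By contrast, the approximation of Theorem 1 below accepts $\kappa=4$ for every $M$.

## 3. A semidefinite safe approximation

Let the norm be 2-convex. We will impose the constraint only at finitely many distances from the sample. Set

$$
\chi=1+\max_i\frac{|\hat u_i-c_i|}{w_i},\qquad \eta=\frac1{25\chi},\qquad r_1=\frac1{25}\min_i w_i\|e_i\|.
$$

Consider the radii $0,r_1,(1+\eta)r_1,(1+\eta)^2r_1,\dots$, ending with the first one that is at least $\chi\|w\|$. Let $\mathcal R$ consist of those radii that equal $\|u-\hat u\|$ for some $u\in\operatorname{int}\mathcal U^\rho$. Define $\mathcal R'$ in the same way for $\mathcal V$.

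For multipliers $\lambda,\pi\ge0$, let $h(\pi)=\max_{z\in\mathcal D}\pi^\top z$ and

$$
P_r(u;\lambda,\pi)=\sum_i\lambda_i\big((u_i-c_i)^2-\rho^2w_i^2\big)+\sum_i\pi_i(u_i-\hat u_i)^2-r^2h(\pi).
$$

Let $\mathcal T$ be the set of $q$ with $q_4,q_5\ge0$ such that, for each $(r,r')\in\mathcal R\times\mathcal R'$, some nonnegative multipliers satisfy

$$
\varphi(u,v)\le q_4r+q_5r'+q_6+P_r(u;\lambda,\pi)+P'_{r'}(v;\lambda',\pi')\qquad\forall(u,v)\in\mathbb R^n.\tag{2}
$$

When $r=0$, we fix $u=\hat u$ and omit $P_r$. We treat $r'=0$ likewise. Our approximation is the Minkowski sum

$$
\mathcal S=\mathcal Q+\mathcal T.
$$

Condition (2) says that a quadratic polynomial is nonnegative. It is therefore a linear matrix inequality of order $n+1$, together with epigraph constraints for $h$. For the $\ell_p$ norm, $h$ is the $\ell_{p/(p-2)}$ norm, and in particular $h(\pi)=\max_i\pi_i$ in the Euclidean case.

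The number of radii is $O(\chi\log(\chi\|w\|/r_1))$. If $\hat u\in\mathcal U$, then $\chi\le2$ and this number is polynomial in the input length. Otherwise it also grows with the distance from the sample to the leaf, measured in leaf widths.

**Theorem 1.** *For every 2-convex norm, $\mathcal Q\subseteq\mathcal S\subseteq\mathcal C(1)$. Hence $\mathcal S$ has properties (a) and (b). Moreover,*

$$
\mathcal C(\vartheta)\subseteq\mathcal S
$$

*in each of the following cases:*

*(i) the norm is Euclidean, $\hat u\in\mathcal U$, $\hat v\in\mathcal V$, and $\vartheta=4$;*

*(ii) the norm is Euclidean, $\hat u\in\mathcal U$ or $\hat v\in\mathcal V$, and $\vartheta=7$;*

*(iii) the norm is Euclidean and $\vartheta=\rho\sqrt{1+2\ln(650n)}$;*

*(iv) the norm is $\ell_p$ with $2\le p<\infty$, $\hat u\in\mathcal U$, $\hat v\in\mathcal V$, and $\vartheta=p^2\,1.7^p$.*

*Proof.* See Appendix A.

**Remark 1.** The dual of (2) ranges over means and covariances. We keep the mean exactly and apply Grothendieck's inequality only to the covariance. Restoring the lost constant increases the transportation penalty. We offset this increase by moving away from the sample, since the bilinear term then grows quadratically while the penalty grows linearly. Part (iii) instead follows the probabilistic argument behind the approximate S-lemma (Ben-Tal et al. 2002, He et al. 2008).

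### Other norms

A small increase in $q_4$ and $q_5$ lets us treat all absolute norms and all sample positions. Let $u^\circ$ and $v^\circ$ be the componentwise projections of $\hat u$ and $\hat v$ onto their boxes. Let $\|\cdot\|_\diamond$ be a 2-convex norm with $\|\cdot\|_\diamond\le\|\cdot\|\le\Delta\|\cdot\|_\diamond$. Denote by $\mathcal T^\circ$ the set $\mathcal T$ built from $(u^\circ,v^\circ)$ and $\|\cdot\|_\diamond$. In this construction $\chi\le2$, wherever the sample lies.

**Theorem 2.** *For every absolute norm and every sample, $\mathcal S^\circ=\mathcal Q+\mathcal T^\circ$ is safe and contains $\mathcal Q$. It is $(12\Delta/\varepsilon,\varepsilon)$-tight simultaneously for all $\varepsilon\in(0,1]$.*

*Proof.* See Appendix A.

For the $\ell_p$ norm, we may take $\Delta=1$ if $p\ge2$, and $\Delta=n^{1/p-1/2}$ if $p<2$. For the $\ell_1$ norm, linear constraints already give a finite factor with $\varepsilon=0$. Let

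$$
\mathcal E=\{0\}\cup\{n_u(c_i\pm w_i-\hat u_i)e_i:i\in[n_u]\},
$$

and define $\mathcal E'$ likewise. Let $\mathcal P$ be the set of $q$ with $q_4,q_5\ge0$ and $G(\hat u+\xi,\hat v+\zeta)\le0$ for all $(\xi,\zeta)\in\mathcal E\times\mathcal E'$.

**Proposition 1.** *For the $\ell_1$ norm with $\hat u\in\mathcal U$ and $\hat v\in\mathcal V$, the polyhedron $\mathcal Q+\mathcal P$ is safe and $(2\max\{n_u,n_v\}-1)$-tight.*

*Proof.* See Appendix A.

### Consequences for robust satisficing

Let $\kappa[\mathcal A]$ be the optimal value of (1) when each robust constraint is replaced by membership in the corresponding set $\mathcal A$. The target $\tau$ and the policy set $\mathcal X$ stay fixed.

**Corollary 1.** *Under the Euclidean norm,*

$$
\kappa[\mathcal C(1)]\le\kappa[\mathcal S]\le\min\{\kappa[\mathcal Q],\ \kappa[\mathcal C(\vartheta)]\}.
$$

*Here $\vartheta=4$ if $L=1$, $\vartheta=7$ if every $\mathcal V_\ell$ contains all observed outcomes, and $\vartheta$ is as in Theorem 1(iii) otherwise. For every absolute norm, every tree and every $\varepsilon\in(0,1]$,*

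$$
\kappa[\mathcal C(1)]\le\kappa[\mathcal S^\circ]\le\min\{\kappa[\mathcal Q],\ (1+\varepsilon)\,\kappa[\mathcal C(12\Delta/\varepsilon)]\}.
$$

*Proof.* See Appendix A.

**Remark 2.** The localized model of Chen et al. (2025) pairs each sample only with its own leaf. The factor 4 therefore applies to its bilinear constraints for every tree. Also, because $\mathcal Q\subseteq\mathcal S$, every target attainable with their approximation remains attainable.

## 4. Limits of tractable approximation

A *$(\vartheta,\varepsilon)$-test* is a polynomial-time algorithm that, on rational data, accepts if $q\in\mathcal C(\vartheta)$ and rejects if $q^\varepsilon\notin\mathcal C(1)$. Any safe and $(\vartheta,\varepsilon)$-tight set with polynomial-time membership yields such a test, whether or not it is convex.

**Theorem 3.** *There are absolute constants $c_0>0$ and $p_0$ for which the following hold.*

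*(i) For any norm and any fixed $\vartheta<\sqrt{\pi/2}$, there is no $(\vartheta,\varepsilon)$-test unless $\mathrm P=\mathrm{NP}$.*

*(ii) For the Euclidean norm and arbitrary samples, there is no $((\log n)^{c_0},0)$-test unless $\mathrm{NP}$ has quasi-polynomial-time algorithms.*

*(iii) For the $\ell_p$ norm with $p\in[p_0,\infty]$ and for $\varepsilon\in[0,1]$, there is no $(\vartheta,\varepsilon)$-test with $\vartheta(\varepsilon+e^{-c_0p})<c_0$ unless $\mathrm P=\mathrm{NP}$.*

*(iv) For the $\ell_1$ norm and any fixed $\delta>0$, there is no $(n^{1/2-\delta},0)$-test unless $\mathrm P=\mathrm{NP}$. Under the Small Set Expansion Hypothesis, there is no $(n^{1-\delta},0)$-test unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Parts (i), (iii) and (iv) hold even when the sample is the center of both boxes.*

*Proof.* See Appendix A.

Part (ii) shows that a constant factor in Theorem 1 requires some condition on the sample. Part (iii) shows that the exponential growth in Theorem 1(iv) and the order $1/\varepsilon$ in Theorem 2 are necessary. In particular, no finite factor is achievable for the $\ell_\infty$ norm with $\varepsilon=0$.

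## A. Proofs

We begin with three lemmas. Call a square-integrable random vector $(\tilde u,\tilde v)$ *admissible* for $(r,r')$ if

$$
\mathbb E(\tilde u-c)^2\le\rho^2w^2,\qquad\Big\|\sqrt{\mathbb E(\tilde u-\hat u)^2}\Big\|\le r,\tag{3}
$$

and the analogous conditions hold for $\tilde v$ and $r'$.

**Lemma 1.** *Let $(r,r')\in\mathcal R\times\mathcal R'$. If $\mathbb E\varphi(\tilde u,\tilde v)\le q_4r+q_5r'+q_6$ for every admissible vector, then (2) holds for some nonnegative multipliers.*

*Proof.* Suppose $r,r'>0$. The second condition in (3) says that $\mathbb E(\tilde u-\hat u)^2\le r^2z$ for some $z\in\mathcal D$. Maximize $\mathbb E\varphi$ over the distribution and $(z,z')$. This is a linear objective on a convex set, subject to finitely many linear inequalities, and its value is finite.

By the definition of $\mathcal R$, some $u\in\operatorname{int}\mathcal U^\rho$ has $\|u-\hat u\|<r$, and similarly for $v$. The point mass at $(u,v)$, with $z$ slightly larger than $(u-\hat u)^2/r^2$ and $z'$ chosen likewise, satisfies all inequalities strictly. Lagrange duality thus gives multipliers for which the supremum of the Lagrangian equals the optimal value. Evaluating the Lagrangian at point masses and maximizing over $(z,z')$ gives (2).

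If $r=0$, then $\tilde u=\hat u\in\mathcal U^\rho$, and we apply the same argument to the remaining variables. The case $r'=0$ is symmetric. □

**Lemma 2.** *Let $\Sigma\succeq0$ be indexed by the coordinates of $(u,v)$, with diagonal $(s^2,s'^2)$, where $s,s'\ge0$. There are $\delta,\delta'$ with $|\delta|=s$, $|\delta'|=s'$ and $\langle Q_3,\Sigma_{vu}\rangle\le K\delta'^\top Q_3\delta$.*

*Proof.* Grothendieck's inequality, with the constant of Krivine (1979), states that for every real matrix $M$ and all vectors $a_i,b_j$ of Euclidean length at most 1,

$$
\sum_{i,j}M_{ji}\langle a_i,b_j\rangle\le K\max_{\xi_i,\zeta_j\in\{\pm1\}}\zeta^\top M\xi .
$$

Apply it to $M=\operatorname{diag}(s')Q_3\operatorname{diag}(s)$ and the normalized Gram vectors of $\Sigma$. □

**Lemma 3.** *Let $2\le p<\infty$, $m\ge1$ and $\|\sqrt{\xi^2+\delta^2}\|_p\le r$. Then*

$$
\operatorname{avg}\|\xi\pm m\delta\|_p\le\|\xi\|_p+\theta\,(r-\|\xi\|_p),\qquad \theta=\tfrac12p(p-1)m^2(1+m^2)^{p/2-1}.
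$$

*For $p=2$, the constant is $\theta=m^2$.*

*Proof.* For scalars $a,b$, Taylor's theorem and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\operatorname{avg}|a\pm mb|^p-|a|^p&\le\tfrac12p(p-1)m^2b^2(|a|+m|b|)^{p-2}\\
&\le\theta b^2(a^2+b^2)^{p/2-1}\le\theta\big((a^2+b^2)^{p/2}-|a|^p\big).
\end{aligned}
$$

Summing over coordinates yields $\operatorname{avg}\|\xi\pm m\delta\|_p^p\le A+\theta(r^p-A)$, where $A=\|\xi\|_p^p\le r^p$. The function $z\mapsto z^{1/p}$ is concave, so beyond $r^p$ it lies below its secant through $A$ and $r^p$. Since $\theta\ge1$, Jensen's inequality completes the proof. □

**Proof of Theorem 1.**

*Step 1: Safety.* Let $q\in\mathcal T$. If $u\in\mathcal U^\rho$ and $\|u-\hat u\|\le r$, then $P_r(u;\lambda,\pi)\le0$. Thus (2) gives $G(u,v)\le0$ whenever $(u,v)\in\mathcal U^\rho\times\mathcal V^\rho$, $\|u-\hat u\|\in\mathcal R$ and $\|v-\hat v\|\in\mathcal R'$.

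Now take any $u\in\mathcal U$. If $u=\hat u$, then $0\in\mathcal R$. Otherwise $0<\|u-\hat u\|\le\chi\|w\|$. Let $u^-$ and $u^+$ be the points on the ray from $\hat u$ through $u$ at two consecutive radii that enclose $\|u-\hat u\|$.

- If the smaller radius is positive, then $|u^\pm-u|\le\eta|u-\hat u|\le w/25$.
- If it is zero, then $\|u^\pm-u\|\le r_1$, which again gives $|u^\pm-u|\le w/25$.

Hence $u^\pm\in\operatorname{int}\mathcal U^\rho$, and both radii belong to $\mathcal R$. The norm is linear along the ray, so $(u,\|u-\hat u\|)$ is a convex combination of the two pairs $(u^\pm,\|u^\pm-\hat u\|)$.

The same holds for every $v\in\mathcal V$. The function $\varphi(u,v)-q_4\sigma-q_5\nu-q_6$ is affine in $(u,\sigma)$ and in $(v,\nu)$ separately, so $G(u,v)\le0$. This proves $\mathcal T\subseteq\mathcal C(1)$.

Since $\mathcal C(1)$ is a convex cone, $\mathcal S$ is safe. Both $\mathcal Q$ and $\mathcal T$ contain 0, so both are contained in $\mathcal S$.

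*Step 2: Mean and covariance.* Let $q\in\mathcal C(\vartheta)$. We show that $q\in\mathcal T$. Fix $(r,r')$ and an admissible vector with mean $(\bar u,\bar v)$ and covariance $\Sigma$. Define

$$
\xi=\bar u-\hat u,\quad\zeta=\bar v-\hat v,\quad V=\langle Q_3,\Sigma_{vu}\rangle,\quad H=q_4(r-\|\xi\|)+q_5(r'-\|\zeta\|).
$$

By Lemma 1, it suffices to prove that

$$
E:=\mathbb E\varphi(\tilde u,\tilde v)-q_4r-q_5r'-q_6=G(\bar u,\bar v)+V-H\le0.
$$

Lemma 2 provides $\delta,\delta'$ with $V\le K\delta'^\top Q_3\delta$. By (3),

$$
(\bar u-c)^2+\delta^2\le\rho^2w^2,\qquad\|\sqrt{\xi^2+\delta^2}\|\le r.
$$

The first of these inequalities gives $|\bar u\pm m\delta-c|\le\rho\sqrt{1+m^2}\,w$. Also,

$$
\hat u+\theta(\xi\pm m\delta)-c=\theta(\bar u\pm m\delta-c)-(\theta-1)(\hat u-c).
$$

Therefore, if $\theta=1$, or if $\theta\ge1$ and $\hat u\in\mathcal U$, then

$$
\hat u+\theta(\xi\pm m\delta)\in\mathcal U^{\Theta(\theta,m)},\qquad\Theta(\theta,m)=\theta\rho\sqrt{1+m^2}+\theta-1.\tag{4}
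$$

The same statements hold on the $v$ side.

*Step 3: Parts (i) and (iv).* Take $m=\sqrt K$ and let $\theta$ be the constant of Lemma 3. For $p=2$, we have $\theta=K$ and $\Theta(\theta,m)<3.91$. In general, $\Theta(\theta,m)\le2.76\,\theta\le p^2\,1.7^p$. Thus the points in (4) lie in the $\vartheta$-enlarged boxes.

Expand $G$ around the sample:

$$
G(\hat u+\xi,\hat v+\zeta)=-\gamma+\Lambda(\xi)+\Lambda'(\zeta)+\zeta^\top Q_3\xi .
$$

Here $\gamma=-G(\hat u,\hat v)\ge0$, and the functions

$$
\Lambda(\xi)=(q_1+Q_3^\top\hat v)^\top\xi-q_4\|\xi\|,\qquad\Lambda'(\zeta)=(q_2+Q_3\hat u)^\top\zeta-q_5\|\zeta\|
$$

are positively homogeneous. Write $Y=\Lambda(\xi)+\Lambda'(\zeta)$ and $N=\zeta^\top Q_3\xi$, so that $E=-\gamma+Y+N+V-H$.

Average the inequality $G\le0$ over the two points $\big(\hat u+\theta(\xi\pm m\delta),\ \hat v+\theta(\zeta\pm m\delta')\big)$. The cross terms cancel, and Lemma 3 gives

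$$
-\gamma+\theta Y+\theta^2(N+V-H)\le0.\tag{5}
$$

By convexity of the boxes, $G\le0$ also holds at $(\hat u+\theta\xi,\hat v)$ and at $(\hat u,\hat v+\theta\zeta)$. Adding these two inequalities gives $\theta Y\le2\gamma$. Together with (5), this yields

$$
\theta^2E\le(1-\theta^2)\gamma+(\theta-1)\theta Y\le-(\theta-1)^2\gamma\le0.
$$

*Step 4: Part (ii).* By the symmetry of $\mathcal T$, assume $\hat v\in\mathcal V$. Consider the two points

$$
\big(\bar u\pm K\delta,\ \hat v+K^2(\zeta\pm\delta')\big).
$$

They lie in the enlarged boxes by (4), because $\Theta(1,K)<2.2$ and $\Theta(K^2,1)<7$.

Put $G_0=G(\bar u,\hat v)\le0$. The function $\zeta\mapsto G(\bar u,\hat v+\zeta)-G_0$ is positively homogeneous. Average $G\le0$ over the two points, and apply Lemma 3 with $m=K$ on the $u$ side and $m=1$ on the $v$ side. We obtain

$$
G_0+K^2\big(G(\bar u,\bar v)-G_0+V-H\big)\le0.
$$

Hence $K^2E\le(K^2-1)G_0\le0$.

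*Step 5: Part (iii).* Replace the admissible vector by a Gaussian vector with the same mean and covariance. Set

$$
W=\varphi(\tilde u,\tilde v)-q_6-q_4\frac{\|\tilde u-\hat u\|_2^2+r^2}{2r}-q_5\frac{\|\tilde v-\hat v\|_2^2+r'^2}{2r'},
$$

omitting a fraction whose radius is zero. Then $W\le G(\tilde u,\tilde v)$ and $\mathbb EW\ge E$.

The variable $Z=W-\mathbb EW$ is a polynomial of degree at most two in Gaussian variables. Hypercontractivity gives $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ (Janson 1997, Chapter 5). If $Z$ is not almost surely zero, the Cauchy–Schwarz and Hölder inequalities yield

$$
\mathbb P(Z\ge0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{324}.
$$

The bound is trivial when $Z=0$.

By (3), $|\tilde u_i-c_i|\le\rho w_i\sqrt{1+g_i^2}$ for a standard normal variable $g_i$, and similarly for $\tilde v$. A union bound shows that $(\tilde u,\tilde v)$ leaves $\mathcal U^\vartheta\times\mathcal V^\vartheta$ with probability at most $2n/(650n)<1/324$. Some realization therefore lies in the enlarged boxes and has $Z\ge0$. At that realization, $E\le W\le G\le0$. □

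**Proof of Theorem 2.** For $u\in\mathcal U$, both $|u-u^\circ|$ and $|u^\circ-\hat u|$ are at most $|u-\hat u|$. In particular, $\|u-u^\circ\|_\diamond\le\|u-\hat u\|$, and the same holds for $v$. Step 1 above then shows that $\mathcal S^\circ$ is safe. It contains $\mathcal Q$ because $0\in\mathcal T^\circ$.

Let $q\in\mathcal C(12\Delta/\varepsilon)$, $\theta=5\Delta/\varepsilon$ and $R=K\Delta$. We split $q^\varepsilon$ into a bilinear part in $\mathcal T^\circ$ and an affine part in $\mathcal Q$. Write

$$
\varphi(u^\circ+\xi,v^\circ+\zeta)=\varphi^\circ+a^\top\xi+b^\top\zeta+\zeta^\top Q_3\xi,\qquad\gamma=-G(u^\circ,v^\circ)\ge0.
$$

Let $\mathcal B=\{(\xi,\zeta):|\xi|\le(1+\rho)w,\ |\zeta|\le(1+\rho)w'\}$ and $J=q_4\|\xi\|+q_5\|\zeta\|$. Since $1+(1+\rho)\theta\le12\Delta/\varepsilon$, we have $G(u^\circ+\theta\xi,v^\circ+\theta\zeta)\le0$ on $\mathcal B$. By the triangle inequality,

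$$
\theta(a^\top\xi+b^\top\zeta)+\theta^2\zeta^\top Q_3\xi\le\theta J+\gamma\qquad\text{on }\mathcal B.
$$

Averaging over $\pm(\xi,\zeta)$, and also over $\pm(\xi,-\zeta)$, gives the first bound below. Setting $\xi=0$ and $\zeta=0$ in turn gives the second:

$$
|\zeta^\top Q_3\xi|\le\frac J\theta+\frac\gamma{\theta^2},\qquad a^\top\xi+b^\top\zeta\le J+\frac{2\gamma}\theta\qquad\text{on }\mathcal B.\tag{6}
$$

*The bilinear part.* Take a vector that is admissible for $(r,r')$ in the construction of $\mathcal T^\circ$. Apply Lemma 2 to the second-moment matrix of $(\tilde u-u^\circ,\tilde v-v^\circ)$. By (3) and Minkowski's inequality, the resulting pair $(\delta,\delta')$ lies in $\mathcal B$, with $\|\delta\|\le\Delta r$ and $\|\delta'\|\le\Delta r'$. Hence (6) gives

$$
\mathbb E(\tilde v-v^\circ)^\top Q_3(\tilde u-u^\circ)\le\frac R\theta(q_4r+q_5r')+\frac{R\gamma}{\theta^2}.
$$

By Lemma 1, $\mathcal T^\circ$ contains the coefficient vector of the constraint

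$$
(v-v^\circ)^\top Q_3(u-u^\circ)\le\frac R\theta(q_4\sigma+q_5\nu)+\frac{R\gamma}{\theta^2}.\tag{7}
$$

*The affine part.* Let $(u,v)\in\mathcal U\times\mathcal V$ and $(\xi,\zeta)=(u-u^\circ,v-v^\circ)\in\mathcal B$. Put

$$
A=\varphi^\circ+a^\top\xi+b^\top\zeta,\qquad D=q_4\|u-\hat u\|+q_5\|v-\hat v\|.
$$

The projection inequalities give $J\le D$ and $\varphi^\circ\le q_6+D-\gamma$. Using $G(u,v)\le0$, the two bounds in (6) and $\theta\ge5$, we get

$$
A\le q_6+\Big(1+\frac1\theta\Big)D+\frac\gamma{\theta^2},\qquad A\le q_6+2D-\frac\gamma2.
$$

Combine these with weights $1-\omega$ and $\omega$, where $\omega=2(R+1)/\theta^2\le1$:

$$
A\le q_6-\frac{R\gamma}{\theta^2}+\Big(1+\frac1\theta+\omega\Big)D
\le q_6-\frac{R\gamma}{\theta^2}+\Big(1+\varepsilon-\frac R\theta\Big)D.\tag{8}
$$

The last step uses $(R+1)(1+2/\theta)/\theta\le0.78\,\varepsilon$. Constraint (8) has no bilinear term, so its coefficient vector lies in $\mathcal Q$ by property (a). The coefficient vectors of (7) and (8) sum to $q^\varepsilon$. □

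**Proof of Proposition 1.** For $u\in\mathcal U$, write $\xi=u-\hat u=n_u^{-1}\sum_i n_u\xi_ie_i$. Each vector $n_u\xi_ie_i$ lies on a segment from 0 to a point of $\mathcal E$. Hence $(\xi,\|\xi\|_1)$ is a convex combination of the pairs $(e,\|e\|_1)$, $e\in\mathcal E$. Safety follows as in Step 1 of the proof of Theorem 1. Tightness follows from $\hat u+\mathcal E\subseteq\mathcal U^{2n_u-1}$ and $\hat v+\mathcal E'\subseteq\mathcal V^{2n_v-1}$. □

**Proof of Corollary 1.** The first claim follows by applying Theorem 1 to every constraint. For the second, take a solution that is feasible for $\mathcal C(12\Delta/\varepsilon)$. Multiply $\kappa$, and the coefficients of $\sigma$ and $\nu$ in every $y_{\ell s}$, by $1+\varepsilon$. This replaces each coefficient vector $q$ by $q^\varepsilon$ and leaves $x$ and $t$ unchanged. Theorem 2 then applies. □

**Proof of Theorem 3.** In each reduction, $N$ is the order of the input matrix and $n=\Theta(N)$.

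*Part (i).* It is NP-hard to approximate $\max_{u,v\in[-1,1]^N}v^\top Au$ within any constant below $\pi/2$, even for $A\succeq0$ (Briët et al. 2017, Theorem 1.3, after squaring the objective). Take unit boxes and $q=(0,0,A,0,0,z)$. Then $q^\varepsilon=q$, and $q\in\mathcal C(\vartheta)$ exactly when $z$ is at least $\vartheta^2$ times this maximum. Bisection on $z$ would give an approximation factor arbitrarily close to $\vartheta^2$.

*Part (ii).* Let $A$ be symmetric with zero diagonal, and let $\mu=\max_{\xi\in[-1,1]^N}\xi^\top A\xi$. Arora et al. (2005) show that approximating $\mu$ within $O((\log N)^a)$ is quasi-NP-hard for some $a>0$. Normalize so that $\max|A_{ij}|=1$. Then $\mu\ge1$ and the spectral norm of $A$ is at most $N$.

Let $u=(u_0,\xi)$ and $v=(v_0,\zeta)$ range over $[-1,1]^{N+1}$. With $D=6N^6$ and $\alpha=ND$, set $\hat u=\hat v=(-D,0)$ and

$$
\varphi=\zeta^\top(A+NI)\xi+\alpha(u_0+v_0),\qquad q_4=q_5=\alpha,\qquad q_6=z-2\alpha D.
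$$

Suppose $\vartheta\le N$ and $u\in\mathcal U^\vartheta$. Then

$$
\alpha\big(\|u-\hat u\|_2-u_0-D\big)=\frac{ND\|\xi\|_2^2}{\|u-\hat u\|_2+u_0+D}.
$$

The denominator is within $3N^{3/2}$ of $2D$, and $\|\xi\|_2^2\le N^3$. So this expression is within $1/4$ of $N\|\xi\|_2^2/2$. It follows that $G+z$ is within $1/2$ of

$$
\zeta^\top A\xi-\tfrac N2\|\xi-\zeta\|_2^2=s^\top As-e^\top(A+2NI)e,\qquad s=\tfrac{\xi+\zeta}2,\quad e=\tfrac{\xi-\zeta}2 .
$$

Since $A+2NI\succeq0$, the maximum of this function over the enlarged boxes is $\vartheta^2\mu$. A test therefore accepts when $z\ge\vartheta^2\mu+1/2$ and rejects when $z<\mu-1/2$. Trying $z=1,2,4,\dots$ approximates $\mu$ within $O(\vartheta^2)$. This proves the claim for $c_0<a/2$.

*Part (iii).* Max-Cut is APX-hard on graphs of maximum degree three (Alimonti and Kann 2000). Hence, for some rational $\beta\in(1,1.1]$, no polynomial-time algorithm distinguishes $\operatorname{maxcut}\le k$ from $\operatorname{maxcut}\ge\beta^7k$ unless $\mathrm P=\mathrm{NP}$. We may assume that the graph has $N$ vertices, none of them isolated, and that $k\ge N/4$. Its Laplacian $\mathsf L$ satisfies $0\preceq\mathsf L\preceq6I$.

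Choose a rational $b\in[N^{-1/p}/\beta,\ N^{-1/p}]$, and let $A=\mathsf L/(4kb^2)$ and $\alpha=4\vartheta$. Let $u=(u_0,\xi)$ and $v=(v_0,\zeta)$ range over $[-1,1]\times[-b,b]^N$. Set $\hat u=\hat v=0$ and

$$
\varphi=\zeta^\top A\xi-\beta^4u_0v_0+\alpha(u_0+v_0),\qquad q_4=q_5=\alpha,\qquad q_6=0.
$$

Suppose first that $\operatorname{maxcut}\le k$. The seminorm $|\xi|_A=\sqrt{\xi^\top A\xi}$ is then at most 1 on $[-b,b]^N$, and it always satisfies $|\xi|_A^2\le6\|\xi\|_2^2/(Nb^2)$. Given $\|\xi\|_p\le bN^{1/p}$, clip the coordinates of $\xi$ at $\pm Tb$, where $T=(1+\beta)/2$. The remainder has squared Euclidean norm at most $Nb^2T^{2-p}$. Thus

$$
|\xi|_A\le T+\sqrt6\,T^{1-p/2}\le\beta
$$

for all $p\ge p_0$, where $p_0$ depends only on $\beta$. By homogeneity, $|\xi|_A\le\beta^2\|\xi\|_p$ for every $\xi$.

On the enlarged boxes, $\|v\|_p\le2\vartheta$ and $|u_0|\le\vartheta$. Since $\beta^4\le2$,

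$$
\begin{aligned}
\zeta^\top A\xi-\beta^4u_0v_0&\le\beta^4\big(\|u\|_p\|v\|_p-u_0v_0\big)\\
&=\beta^4\big((\|u\|_p-u_0)\|v\|_p+u_0(\|v\|_p-v_0)\big)\\
&\le\alpha\big(\|u\|_p-u_0+\|v\|_p-v_0\big).
\end{aligned}
$$

Therefore $q\in\mathcal C(\vartheta)$.

Suppose instead that $\operatorname{maxcut}\ge\beta^7k$, and let $s\in\{\pm1\}^N$ encode a maximum cut. At $u=v=(1,bs/\beta)$, we have $\zeta^\top A\xi\ge\beta^5$ and $\|u\|_p\le1+\beta^{-p}/2$. The constraint $q^\varepsilon$ is violated there by at least

$$
\beta^5-\beta^4-2\alpha(\varepsilon+\beta^{-p})\ge\beta-1-8\vartheta(\varepsilon+\beta^{-p}).
$$

This is positive under the hypothesis of (iii), provided $c_0\le\min\{(\beta-1)/8,\ln\beta\}$. The argument includes $p=\infty$, with the terms that decay exponentially in $p$ read as zero.

*Part (iv).* Take $\mathcal U=\mathcal V=[-1,1]^N$, $\hat u=\hat v=0$ and $\vartheta\le N$, and let the entries of $Q_3$ be at most $N^2$ in absolute value. For $z\ge0$, set

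$$
q_1=q_2=N^4\mathbf 1,\qquad q_4=q_5=N^4+z.
$$

Replacing a negative coordinate $u_i$ by zero removes a net penalty of at least $2N^4|u_i|$. It changes the bilinear term by at most $N^4|u_i|$. The same is true for $v$, so $G$ attains its maximum on $[0,\vartheta]^{2N}$, where it is affine in each coordinate. Thus $q\in\mathcal C(\vartheta)$ exactly when

$$
\vartheta^2\zeta^\top Q_3\xi\le\vartheta z\,(\mathbf 1^\top\xi+\mathbf 1^\top\zeta)+q_6\qquad\forall\xi,\zeta\in\{0,1\}^N.\tag{9}
$$

First let $z=0$ and $Q_3=I-A$, where $A$ is the adjacency matrix of a graph. If $C$ is the intersection of the supports of $\xi$ and $\zeta$, then $\zeta^\top Q_3\xi$ is at most $|C|$ minus twice the number of edges inside $C$. Its maximum is therefore the independence number. By (9), a test approximates this number within $O(\vartheta^2)$. Approximation within $N^{1-\delta}$ is NP-hard for every $\delta>0$ (Zuckerman 2007), which gives the first claim.

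Next take a bipartite graph with $N$ vertices on each side and at least one edge. Let $q_6=0$, and let $Q_3$ equal $1$ on edges and $-N^2$ elsewhere. Then $\zeta^\top Q_3\xi>0$ only when the two supports form a biclique. So (9) holds exactly when $z\ge\vartheta\max ab/(a+b)$, where the maximum is over bicliques with side sizes $a$ and $b$.

This maximum is within a factor of 2 of the side size of the largest balanced biclique. A test thus approximates that size within $O(\vartheta)$. Under the Small Set Expansion Hypothesis, no $N^{1-\delta}$ approximation exists for any $\delta>0$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Manurangsi 2018). This gives the second claim. □
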